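\documentclass[a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\TD}{\text{\rm TD}}

\begin{document}
\title{A Short Proof of Beigi's Criterion for the Optimality of Time Division}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beigi determined when time division is optimal for sending private messages over a two-receiver discrete memoryless broadcast channel, assuming that each marginal channel has positive capacity and a capacity achieving distribution of full support. We give a short proof of his theorem from point-to-point random coding, Fano's inequality and basic properties of entropy.
\end{abstract}

\section{Introduction}

In a discrete memoryless broadcast channel $p(y,z|x)$ with finite alphabets, a sender chooses the input $X$, and two receivers observe $Y$ and $Z$ respectively. The sender holds an independent, uniformly distributed message for each receiver. The capacity region is the closure of the set of rate pairs $(R_1,R_2)$ at which both messages can be delivered with error probability tending to zero. Only the marginal channels $p(y|x)$ and $p(z|x)$ affect this region.

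Two classical bounds are commonly used to study it. Marton's inner bound~\cite{Marton} says that, for every $p_{UVWX}$, the region contains all non-negative pairs with
\begin{align}\label{eq:Marton}
R_1&\leq I(U,W;Y),\qquad R_2\leq I(V,W;Z),\nonumber\\
R_1+R_2&\leq \min\{I(W;Y),I(W;Z)\}+I(U;Y|W)+I(V;Z|W)-I(U;V|W).
\end{align}
The $UV$ outer bound~\cite{UV} implies that every achievable pair satisfies, for some $p_{UVX}$,
\begin{align}\label{eq:UV}
R_2\leq I(V;Z),\qquad R_1+R_2\leq I(V;Z)+I(U;Y|V).
\end{align}
Here and below, auxiliary variables are independent of $(Y,Z)$ given $X$.

Let $C_1,C_2>0$ be the capacities of the marginal channels. Serving one receiver at a time achieves the \emph{time division} region
$$\mathcal R_{\TD}=\Big\{(R_1,R_2):\ R_1,R_2\geq 0,\ \ \frac{R_1}{C_1}+\frac{R_2}{C_2}\leq 1\Big\}.$$
The purpose of this paper is to simplify the proof of the following result of Beigi~\cite{Beigi}.

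\begin{theorem}[Informal]
Suppose that $C_1\geq C_2>0$ and that each marginal channel has an optimal input distribution using every input letter. If $C_1>C_2$, time division is optimal exactly when $I(X;Y)/C_1\leq I(X;Z)/C_2$ for all $p_X$. If $C_1=C_2$, it is optimal exactly when the two channels are more capable comparable.
\end{theorem}

Here \emph{more capable comparable} means that either $I(X;Y)\geq I(X;Z)$ for all $p_X$, or $I(X;Y)\leq I(X;Z)$ for all $p_X$; see~\cite{KM}.

The case of binary-input symmetric-output channels of equal capacity was settled earlier by Geng, Nair, Shamai and Wang~\cite[Theorem 3]{GNSW}, and Beigi points to~\cite[Theorem 3]{GGA} for a partial result on degraded channels. The only proof of the full theorem that we know of is the one in~\cite{Beigi}. For necessity, it first develops the minimax description of capacity in terms of KL divergence. It then obtains from~\eqref{eq:Marton} two alternative families of inequalities over auxiliary variables, expands these to first order to compare divergences, and uses the minimax description to return to mutual information. For sufficiency it invokes~\eqref{eq:UV}.

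We prove necessity by evaluating the rates of one explicit code twice. The main observation is that a time division schedule can itself carry a message, unless it is invisible to one of the receivers. This contribution to the rate is discarded in~\cite{Beigi}. Keeping it shows at once that, if time division is optimal, the two channels have a \emph{common} optimal input distribution of full support. At that distribution the rates of the code give the desired condition directly. No minimax theorem, divergence or Taylor expansion is needed, and the proof of the theorem depends on neither~\eqref{eq:Marton} nor~\eqref{eq:UV}.

Several ingredients are borrowed. The code is a form of randomized time division, which goes back to Cover~\cite{Cover} and Hajek and Pursley~\cite{HP}, and which also underlies the choice of auxiliary variables in~\cite{Beigi}. As in~\cite{Beigi}, full support lets us split off a small multiple of an arbitrary distribution. Our second evaluation extends the sum rate computation of~\cite[Appendix A.2]{GNSW}, where symmetry supplies the common optimal input. For sufficiency we apply Beigi's closing inequalities to a whole block, using the standard telescoping argument behind Csisz\'ar's sum identity (see~\cite{ElGamalKim}).

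\section{Capacity achieving distributions}

We follow the notation of~\cite{ElGamalKim}; in particular $Y^i=(Y_1,\dots,Y_i)$ and $Z_i^n=(Z_i,\dots,Z_n)$. For a distribution $a$ on the input alphabet $\mathcal X$, let $a_Y$ and $a_Z$ be the induced output distributions, and put
$$f(a)=I(X;Y),\qquad g(a)=I(X;Z),\qquad\text{where } X\sim a.$$
Thus $C_1=\max f$ and $C_2=\max g$. We need just one standard fact about the maximizers.

\begin{proposition}\label{prop}
If $r$ maximizes $f$ and has full support, then every $s$ with $s_Y=r_Y$ maximizes $f$. The same holds with $g$ and $Z$ in place of $f$ and $Y$.
\end{proposition}

\begin{proof}
By full support, $r+t(s-r)$ is a distribution for all $t\in[-\eta,1]$, for some $\eta>0$. Along this segment $H(Y)$ is constant and $H(Y|X)$ is affine in $t$. So $f$ is affine in $t$ with a maximum at the interior point $t=0$, and is therefore constant.
\end{proof}

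\section{Proof of the main result}

\begin{theorem}[{\cite[Theorem 4]{Beigi}}]\label{thm:main}
Suppose that $C_1\geq C_2>0$ and that each of $f$ and $g$ has a maximizer of full support. Then the capacity region equals $\mathcal R_{\TD}$ if and only if either $C_1>C_2$ and
\begin{align}\label{eq:main}
\frac{f(a)}{C_1}\leq\frac{g(a)}{C_2}\qquad\text{for every input distribution } a,
\end{align}
or $C_1=C_2$ and the marginal channels are more capable comparable.
\end{theorem}

In~\cite{Beigi} the hypothesis is that, for each channel, the supports of the maximizers cover $\mathcal X$. This is equivalent to ours, since an average of maximizers of a concave function is a maximizer. The condition $C_2>0$ is implicit there in the definition of $\mathcal R_{\TD}$, and the first case is misprinted as $C_1<C_2$.

\bigskip
\noindent$(\Rightarrow)$ Let $m,a,b$ be input distributions, and let $\epsilon>0$ satisfy $\epsilon(a+b)\leq m$ pointwise. Take $X\sim m$, and let $W$ be either a copy of $X$ or one of two blank symbols $*_1,*_2$, according to
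$$\Pr(X=x,\,W=w)=\begin{cases}
\epsilon a(x), & w=*_1,\\
\epsilon b(x), & w=*_2,\\
m(x)-\epsilon a(x)-\epsilon b(x), & w=x.
\end{cases}$$
Given $W$, the input has distribution $a$, has distribution $b$, or is constant. So the chain rule $I(W;Y)=I(X;Y)-I(X;Y|W)$ and its analogue for $Z$ give
\begin{align}\label{eq:W}
I(W;Y)=f(m)-\epsilon f(a)-\epsilon f(b),\qquad I(W;Z)=g(m)-\epsilon g(a)-\epsilon g(b).
\end{align}
Let $\mu$ be the smaller of these two numbers. We claim that $\big(\epsilon f(a),\ \epsilon g(b)+\mu\big)$ lies in the capacity region.

To see this, take three messages with rates slightly below $\mu$, $\epsilon f(a)$ and $\epsilon g(b)$, omitting any whose bound is zero. The second is for receiver~1, and the other two are for receiver~2. Encode them with independent random codebooks of length $n$, with letters drawn i.i.d.\ from $p_W$, $a$ and $b$ respectively. Transmit the first codeword $W^n$, replacing each $*_1$ by the corresponding letter of the second codeword and each $*_2$ by that of the third. Averaged over the last two codebooks, $W^n$ passes through the memoryless channel $p(y,z|w)$. By Shannon's random coding theorem, both receivers therefore recover $W^n$ with vanishing error. Receiver~1 then knows the positions of $*_1$, of which there are $\epsilon n+o(n)$ with high probability. On these it sees a random code drawn from $a$ whose rate per position is below $f(a)$, so it can decode. Receiver~2 does the same on the positions of $*_2$, which proves the claim. (The claim is also the case of~\eqref{eq:Marton} in which $U=X$ when $W=*_1$, $V=X$ when $W=*_2$, and each is constant otherwise.)

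Now assume that the capacity region is $\mathcal R_{\TD}$. Then for all such $m,a,b,\epsilon$,
\begin{align}\label{eq:key}
\frac{\epsilon f(a)}{C_1}+\frac{\epsilon g(b)+\mu}{C_2}\leq 1.
\end{align}

\medskip
\noindent\emph{First evaluation.} Let $r$ and $s$ be maximizers of $f$ and $g$ respectively, both of full support. Take $a=r$, $b=s$, $\epsilon=1/2$ and $m=(r+s)/2$. Then~\eqref{eq:key} reads $1+\mu/C_2\leq 1$, so $W$ is independent of $Y$ or of $Z$. As $W$ is now a fair coin choosing between $r$ and $s$, this means that $r_Y=s_Y$ or $r_Z=s_Z$. By Proposition~\ref{prop}, $f(s)=C_1$ or $g(r)=C_2$. In either case, a single distribution of full support maximizes both $f$ and $g$.

\medskip
\noindent\emph{Second evaluation.} Let $m$ be this common maximizer, so that $f(m)=C_1$ and $g(m)=C_2$ in~\eqref{eq:W}. Since $m$ has full support, all $a$ and $b$ are allowed once $\epsilon\leq\frac12\min_x m(x)$.

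If $C_1>C_2$, then for small $\epsilon$ we have $I(W;Y)>C_2\geq I(W;Z)$. Hence $\epsilon g(b)+\mu=C_2-\epsilon g(a)$, and~\eqref{eq:key} is precisely $f(a)/C_1\leq g(a)/C_2$.

If $C_1=C_2$, substituting~\eqref{eq:W} in~\eqref{eq:key} gives
$$\min\big\{g(b)-f(b),\ f(a)-g(a)\big\}\leq 0\qquad\text{for all } a,b.$$
So if $f(a)>g(a)$ for some $a$, then $g(b)\leq f(b)$ for all $b$. That is, the channels are more capable comparable.

\bigskip
\noindent$(\Leftarrow)$ When $C_1=C_2$, name the receivers so that $f\leq g$. In both cases we then have $\theta f\leq g$, where $\theta=C_2/C_1\leq 1$. We first extend this inequality to an arbitrarily distributed input block $X^n$. Put $G_i=(Y^{i-1},Z_{i+1}^n)$. As the channel is memoryless, $(X^n,G_i)-X_i-(Y_i,Z_i)$ is a Markov chain, and
\begin{align*}
I(X^n;Y^n)-I(X^n;Z^n)
&=\sum_i\big[I(X^n;G_i,Y_i)-I(X^n;G_i,Z_i)\big]\\
&=\sum_i\big[I(X_i;Y_i|G_i)-I(X_i;Z_i|G_i)\big]\\
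&\leq(1-\theta)\sum_i I(X_i;Y_i|G_i)\\
&\leq(1-\theta)\sum_i\big[H(Y_i|Y^{i-1})-H(Y_i|X_i)\big]=(1-\theta)I(X^n;Y^n).
\end{align*}
The first line is a telescoping sum, the third applies $\theta f\leq g$ given each value of $G_i$, and the fourth holds because conditioning reduces entropy. Thus $\theta I(X^n;Y^n)\leq I(X^n;Z^n)$.

Now consider codes of rates $(R_1,R_2)$ with messages $M_1,M_2$ and vanishing error. Fano's inequality and data processing, followed by the block inequality given each value of $M_2$, yield
\begin{align*}
n(\theta R_1+R_2)-o(n)&\leq\theta I(X^n;Y^n|M_2)+I(M_2;Z^n)\\
&\leq I(X^n;Z^n|M_2)+I(M_2;Z^n)=I(X^n;Z^n)\leq nC_2.
\end{align*}
Dividing by $nC_2$ and letting $n\to\infty$ shows that $(R_1,R_2)\in\mathcal R_{\TD}$. \qed

\section{Example}

This section concerns the support hypothesis and is not needed for the proof above. An example in~\cite{Beigi} shows that the theorem can fail when both channels violate the hypothesis. It can also fail when only the channel of smaller capacity does.

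Let $X=(A,B)$ be a pair of bits, let $Y=X$, and let $Z$ equal $A$ or $B$ according to a hidden fair coin. In bits, $C_1=2$ is achieved by the uniform distribution, while $C_2=1$ is achieved only by the uniform distribution on $\{00,11\}$. The uniform distribution on $\{01,10\}$ has $f=1$ and $g=0$, so~\eqref{eq:main} fails. On the other hand, concavity of entropy gives $H(Y)\leq H(A)+H(B)\leq 2H(Z)$ for every input distribution. Adding the two inequalities in~\eqref{eq:UV}, we get
$$R_1+2R_2\leq 2I(V;Z)+H(Y|V)\leq 2I(V;Z)+2H(Z|V)=2H(Z)\leq 2,$$
so time division is optimal.

\begin{thebibliography}{9}

\bibitem{Marton} K. Marton, A coding theorem for the discrete memoryless broadcast channel, IEEE Trans. Inform. Theory \textbf{25}, 306--311 (1979).

\bibitem{UV} C. Nair and A. El Gamal, An outer bound to the capacity region of the broadcast channel, IEEE Trans. Inform. Theory \textbf{53}, 350--355 (2007).

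\bibitem{Beigi} S. Beigi, On the optimality of time division for broadcast channels, arXiv:1605.08874 (2016).

\bibitem{KM} J. K\"orner and K. Marton, Comparison of two noisy channels, in Topics in Information Theory (Keszthely, 1975), I. Csisz\'ar and P. Elias, eds., 411--423.

\bibitem{GNSW} Y. Geng, C. Nair, S. Shamai and Z. V. Wang, On broadcast channels with binary inputs and symmetric outputs, arXiv:1001.2062 (2010).

\bibitem{GGA} A. Gohari, A. El Gamal and V. Anantharam, On Marton's inner bound for the general broadcast channel, IEEE Trans. Inform. Theory \textbf{60}, 3748--3762 (2014).

\bibitem{Cover} T. M. Cover, Broadcast channels, IEEE Trans. Inform. Theory \textbf{18}, 2--14 (1972).

\bibitem{HP} B. Hajek and M. Pursley, Evaluation of an achievable rate region for the broadcast channel, IEEE Trans. Inform. Theory \textbf{25}, 36--46 (1979).

\bibitem{ElGamalKim} A. El Gamal and Y.-H. Kim, Network Information Theory, Cambridge University Press (2011).

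\end{thebibliography}

\end{document}
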